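# A Link-Failure Threshold for PG-EXTRA in Decentralized Composite Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—PG-EXTRA solves convex smooth+nonsmooth consensus problems with a fixed step size, and its theory assumes a static network. This paper asks how far that assumption can be relaxed when each link works with probability $\rho$, independently across links and iterations.**

Take the standard choice $\tilde W=(I+W)/2$. On every connected network with $n$ agents and $m$ links, we prove that the iterates can diverge exponentially in mean square if $\rho\le (n-1)/(2m+n-1)$, whatever the link weights and the step size. The bound is exact on uniformly dense networks, which include trees, rings, tori, hypercubes, and complete graphs. On these networks, above the bound, suitable small weights give almost sure convergence, bounded second moments, and an ergodic $O(1/k)$ rate for every convex composite problem that has a KKT pair. The threshold is $1/3$ on trees and $1/(n+1)$ on complete graphs. Convergence follows from a sufficient condition on effective resistances that applies to every network. On long rings with small equal weights, the constant $1/3$ is also sharp for almost sure convergence.

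***Index Terms*—Decentralized optimization, composite objective, random network, lower bound, effective resistance**

## I. Introduction

Let $n\ge2$ agents, joined into a connected network by $m$ undirected links, solve

$$\min_{x\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\big(s_i(x)+r_i(x)\big).\tag{1}$$

Only agent $i$ knows the smooth convex function $s_i$ and the possibly nonsmooth convex function $r_i$. The algorithm PG-EXTRA of Shi, Ling, Wu, and Yin [1] solves (1) with a fixed step size and two mixing matrices $W$ and $\tilde W$. Each agent broadcasts one vector per iteration and needs no variable for any individual link. The guarantees in [1] are for static networks, and stochastic and asynchronous extensions are left open there.

We study the simplest such extension. In each iteration a link works with probability $\rho$, and agents mix over the links that work. One might expect a small step size or cautious weights to compensate for any $\rho>0$. They do not. With $\tilde W=(I+W)/2$, no such tuning gives mean-square stability for all problems once

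$$\rho\le\frac{n-1}{2m+n-1}.\tag{2}$$

On a large class of networks, (2) is the only obstruction. In particular, adding private nonsmooth terms does not move the threshold there.

### A. Background and Prior Art

PG-EXTRA extends EXTRA [2]. For static networks, Pu, Tam, and Timms [3] recently proved a non-ergodic $o(1/k)$ rate for PG-EXTRA and an $o(1/k^2)$ rate for an accelerated variant.

Changing networks are usually handled by changing the algorithm. Gradient tracking [4], [5] sends a second vector and treats smooth objectives. The relatives of PG-EXTRA in [6], [7] tolerate arbitrarily small activation probabilities by keeping variables on the links. ProxSkip [8] skips whole communication rounds and scales its dual update by the communication probability. Yau, Liu, and Wai [9] analyze a recursion similar to ours for smooth objectives and suitably small gains. The threshold in this paper concerns PG-EXTRA and does not limit other methods.

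Less is known about the original recursion. Sundararajan, Van Scoy, and Lessard [10] compute rate certificates for EXTRA with smooth strongly convex objectives, under a spectral gap condition on the changing graphs. Colla and Hendrickx [11] find numerically that EXTRA is less robust than gradient tracking to changing matrices. We know of no earlier failure threshold for PG-EXTRA, and of no convergence theorem for its original recursion with private nonsmooth terms and independently failing links.

Our lower bound uses the squared-$H_2$-norm criterion for multiplicative noise [12], which Wang and Elia [13] applied to averaging. Effective resistance appears as a robustness margin for consensus in [14]. Our convergence proof uses multipliers of Zames–Falb type [15], [16]. The new ingredients are a choice of multipliers that matches the linear case to leading order, and a trace estimate that removes the weights from the lower bound.

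### B. Paper Organization and Contributions

Section II defines the iteration, with $\tilde W=W+\theta(I-W)$ for any $\theta\in(0,1/2]$. Section III gives a sufficient condition for convergence on any network (Theorem 1).

Section IV proves the mean-square lower bound on any network (Theorem 2), and almost sure divergence on rings with small weights (Theorem 3). Section V shows that Theorems 1 and 2 meet on uniformly dense networks and on networks with an agent of degree one (Theorem 4). It also gives explicit bounds for weights that are not small.

### C. Notation

As in [1], the rows of $\mathbf x\in\mathbb R^{n\times p}$ are the local variables $x_{(i)}$, and $\mathbf x$ is *consensual* if they are equal. We write $\mathbf s(\mathbf x)=\sum_is_i(x_{(i)})$ and $\mathbf r(\mathbf x)=\sum_ir_i(x_{(i)})$, and $\tilde\nabla\mathbf r$ denotes a subgradient. Unmarked norms are Euclidean or Frobenius, and $\|u\|_M^2=\langle u,Mu\rangle$. The pseudoinverse of $M$ is $M^\dagger$. For a link $e=\{i,j\}$, the vector $b_e\in\mathbb R^n$ has entries $1$ and $-1$ at $i$ and $j$, and zeros elsewhere.

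## II. PG-EXTRA over Unreliable Links

### A. The Iteration

**Assumption 1 (Mixing matrices).** *Let $L=\sum_ew_eb_eb_e^{\mathrm T}$ with weights $w_e>0$. Let $\theta\in(0,1/2]$ and $c=1-\theta$. The mixing matrices are $W=I-L$ and $\tilde W=I-cL$, and $\tilde W\succ0$.*

These matrices meet the requirements of [1]. The standard choice is $\theta=1/2$.

**Assumption 2 (Link failures).** *The link states $\xi_e^k\in\{0,1\}$ are independent over $e$ and $k$, and equal $1$ with probability $\rho\in(0,1)$.*

A link with $\xi_e^k=0$ carries nothing in either direction in round $k$. Put

$$L_k=\sum_e\xi_e^kw_eb_eb_e^{\mathrm T},\qquad W_k=I-L_k,\qquad \tilde W_k=I-cL_k.$$

Since $\mathbf x^k$ is sent only in round $k$, both products involving it use the links of that round. From a deterministic $\mathbf x^0$ and a step size $\alpha>0$, PG-EXTRA computes, for $k\ge0$,

$$\begin{aligned}
\mathbf x^{\frac12}&=W_0\mathbf x^0-\alpha\nabla\mathbf s(\mathbf x^0),\\
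\mathbf x^{k+1}&=\operatorname{prox}_{\alpha\mathbf r}(\mathbf x^{k+\frac12}),\\
\mathbf x^{k+1+\frac12}&=W_{k+1}\mathbf x^{k+1}+\mathbf x^{k+\frac12}-\tilde W_k\mathbf x^k-\alpha[\nabla\mathbf s(\mathbf x^{k+1})-\nabla\mathbf s(\mathbf x^k)].
\end{aligned}\tag{3}$$

When no link fails, (3) is the algorithm of [1].

### B. Resistances and the Threshold Function

Let $\bar L=\mathbb EL_k=\rho L$ and $\sigma^2=(1-\rho)/\rho$. Define

$$\ell_e=w_e\,b_e^{\mathrm T}L^\dagger b_e,$$

the weight of $e$ times the effective resistance between its ends. These numbers lie in $(0,1]$ and sum to $n-1$. They do not change when all weights are scaled by a common factor.

Our thresholds are values of $R(t)=\theta t/(\theta t+2c)$, which satisfies

$$\rho>R(t)\iff\theta\sigma^2t<2c.\tag{4}$$

For $\theta=1/2$ we have $R(t)=t/(t+2)$, and the right side of (2) is $R\big(\frac{n-1}m\big)$.

## III. Convergence Analysis

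### A. Preliminaries

Call $(\mathbf x^*,\mathbf y^*)$ a *KKT pair* if $\mathbf x^*$ is consensual, $\mathbf 1^{\mathrm T}\mathbf y^*=0$, and $\mathbf y^*=-\alpha(\nabla\mathbf s(\mathbf x^*)+\tilde\nabla\mathbf r(\mathbf x^*))$ for some subgradient. The rows of such an $\mathbf x^*$ solve (1).

**Assumption 3 (Objectives).** *Each $r_i$ is proper, closed, and convex. Each $s_i$ is convex with an $L_{\mathbf s}$-Lipschitz gradient, where $L_{\mathbf s}>0$. A KKT pair exists.*

The analysis in [1] also rests on a KKT pair. One exists if (1) is solvable and the relative interiors of the domains of the $r_i$ intersect.

**Lemma 1 (Recursive relations).** *Let $\mathbf y^0=0$ and $\alpha\tilde\nabla\mathbf r(\mathbf x^{k+1})=\mathbf x^{k+\frac12}-\mathbf x^{k+1}$. Then (3) can be written as*

$$\begin{aligned}\mathbf x^{k+1}&=\mathbf x^k-L_k\mathbf x^k-\mathbf y^k-\alpha\nabla\mathbf s(\mathbf x^k)-\alpha\tilde\nabla\mathbf r(\mathbf x^{k+1}),\\ \mathbf y^{k+1}&=\mathbf y^k+\theta L_k\mathbf x^k.\end{aligned}\tag{5}$$

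*Proof:* Since $\tilde W_k-W_k=\theta L_k$, induction gives $\mathbf x^{k+\frac12}=W_k\mathbf x^k-\mathbf y^k-\alpha\nabla\mathbf s(\mathbf x^k)$. ∎

Fix a KKT pair. Put $u^k=\mathbf x^k-\mathbf x^*$, $z^k=\mathbf y^k-\mathbf y^*$, and $\beta=\alpha L_{\mathbf s}$. Define

$$\phi(u)=\alpha\big[\mathbf r(\mathbf x^*+u)-\mathbf r(\mathbf x^*)-\langle\tilde\nabla\mathbf r(\mathbf x^*),u\rangle\big],$$

and define $\psi$ from $\mathbf s$ in the same way. Both functions are convex, nonnegative, and zero at the origin, and $\nabla\psi$ is $\beta$-Lipschitz. Now (5) reads

$$u^{k+1}-u^k+v^k+z^k+h^k+g^{k+1}=0,\qquad z^{k+1}=z^k+\theta v^k,\tag{6}$$

where $h^k=\nabla\psi(u^k)$, $g^{k+1}\in\partial\phi(u^{k+1})$, and $v^k=L_ku^k$. The columns of $z^k$ are orthogonal to $\mathbf 1$.

Write $v^k=\bar Lu^k+\nu^k$, and let $\mathbb E_k$ denote expectation given the rounds before $k$. These rounds determine $u^k$ and $z^k$, and $\mathbb E_k\nu^k=0$. Each iterate takes finitely many values, so all moments at a fixed time are finite. Finally, set

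$$N=I-c\bar L-\tfrac\beta2I,\qquad \Psi=\theta\bar L^\dagger+\tfrac{1+c^2}2N^{-1},\qquad D=\|u^0\|^2+\tfrac1\theta\|z^0\|^2_{\bar L^\dagger}.$$

We will require $N\succ0$. This holds throughout the step-size range $\alpha<2\lambda_{\min}(\tilde W)/L_{\mathbf s}$ of [1].

### B. An Energy Estimate

The usual analysis pairs (6) with $u^{k+1}$. To obtain the sharp constant, we pair it with $3u^{k+1}-u^{k+2}$.

**Lemma 2.** *Under Assumptions 1–3, if $N\succ0$, then for every $T\ge1$,*

$$2c\sum_{k=0}^T\mathbb E\|u^k\|_{\bar L}^2\le\sum_{k=0}^T\mathbb E\|\nu^k\|_\Psi^2+10D.\tag{7}$$

*Proof:* Within this proof, reset $u^k,v^k,\nu^k,h^k$ to zero for integers $k\notin[0,T]$, and let $z^k=z^0+\theta\sum_{t<k}v^t$ for all $k\in\mathbb Z$. Unmarked sums run over $\mathbb Z$. Put

$$\eta^k=3u^{k+1}-u^{k+2},\qquad a^k=u^{k+1}-2u^k+u^{k-1},$$

$$F^k=u^{k+1}-u^k+v^k+z^k+h^k.$$

Then $\eta^k=0$ unless $-2\le k\le T-1$, and $F^k=-g^{k+1}$ for $0\le k\le T-1$.

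*Step 1: the nonsmooth term.* For $0\le k\le T-1$, convexity gives

$$\langle g^{k+1},\eta^k\rangle=2\langle g^{k+1},u^{k+1}\rangle+\langle g^{k+1},u^{k+1}-u^{k+2}\rangle\ge\phi(u^{k+1})-\phi(u^{k+2}).$$

The right sides sum to $\phi(u^1)\ge0$. Only the indices $-1$ and $-2$ remain, so

$$\sum\langle F^k,\eta^k\rangle\le\langle u^0+z^0,3u^0-u^1\rangle-\langle z^0,u^0\rangle.$$

The map $\operatorname{prox}_\phi$ is nonexpansive and fixes $0$. Also $\|I-L_0\|_2\le1$ and $\beta<2$. Hence $\|u^1\|\le3\|u^0\|+\|z^0\|$, and

$$\sum\langle F^k,\eta^k\rangle\le10\|u^0\|^2+5\|z^0\|^2.\tag{8}$$

*Step 2: the smooth term.* Convexity and smoothness give $\langle h^k,u^k\rangle\ge\frac1\beta\|h^k\|^2$ and

$$\langle h^k,u^k-u^{k-1}\rangle\ge\psi(u^k)-\psi(u^{k-1})+\tfrac1{2\beta}\|h^k-h^{k-1}\|^2.$$

Since $\sum\|h^k-h^{k-1}\|^2\le4\sum\|h^k\|^2$, it follows that

$$\sum\langle h^k,3u^k-u^{k-1}\rangle\ge\tfrac1\beta\sum\|h^k-h^{k-1}\|^2.$$

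We have $\eta^k=3u^k-u^{k-1}+a^k-a^{k+1}$. Summation by parts therefore yields

$$\sum\langle h^k,\eta^k\rangle\ge\sum\Big(\tfrac1\beta\|h^k-h^{k-1}\|^2+\langle h^k-h^{k-1},a^k\rangle\Big)\ge-\tfrac\beta4\sum\|a^k\|^2.\tag{9}$$

*Step 3: the increment.* For $M\succeq0$, let $S_j(M)=\sum\langle u^k,Mu^{k+j}\rangle$. Then $S_1\le S_0$ and $\sum\|a^k\|_M^2=6S_0-8S_1+2S_2$. Taking $M=I$ gives

$$\sum\langle u^{k+1}-u^k,\eta^k\rangle=3S_0-4S_1+S_2=\tfrac12\sum\|a^k\|^2.\tag{10}$$

*Step 4: the communication terms.* Write $\eta^k=2u^k+\tau^{k+1}-\tau^k$ with $\tau^k=2u^k-u^{k+1}$. Summation by parts gives

$$\sum\langle v^k+z^k,\eta^k\rangle=2\sum\langle z^k,u^k\rangle+\sum\langle v^k,(1+2c)u^{k+1}-cu^{k+2}\rangle.$$

For the first sum on the right, we telescope

$$\mathbb E\|z^{k+1}\|^2_{\bar L^\dagger}-\mathbb E\|z^k\|^2_{\bar L^\dagger}=2\theta\,\mathbb E\langle z^k,u^k\rangle+\theta^2\,\mathbb E\big(\|u^k\|_{\bar L}^2+\|\nu^k\|_{\bar L^\dagger}^2\big).$$

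With $S_j=S_j(\bar L)$, this gives

$$2\,\mathbb E\sum\langle z^k,u^k\rangle\ge-\tfrac1\theta\|z^0\|_{\bar L^\dagger}^2-\theta\,\mathbb ES_0-\theta\,\mathbb E\sum\|\nu^k\|^2_{\bar L^\dagger}.$$

In the second sum, $\bar Lu^k$ contributes $(1+2c)S_1-cS_2$. We combine it with $-\theta S_0$ through the identity

$$(1+2c)S_1-cS_2-\theta S_0=2cS_0-\tfrac c2\sum\|a^k\|_{\bar L}^2+(2c-1)(S_0-S_1),$$

whose last term is nonnegative.

It remains to treat $\nu^k$ in the second sum. The vector $(1+2c)u^{k+1}-cu^{k+2}$ differs from $a^k-ca^{k+1}$ by a combination of $u^k$ and $u^{k-1}$, which are uncorrelated with $\nu^k$. The expected contribution is thus $\mathbb E\sum\langle\nu^k-c\nu^{k-1},a^k\rangle$.

*Step 5: conclusion.* Combine Step 4 with (8)–(10). Since $\theta\bar L\preceq I$, we have $\|z^0\|^2\le\frac1\theta\|z^0\|^2_{\bar L^\dagger}$, and so

$$2c\,\mathbb E\sum\|u^k\|_{\bar L}^2+\mathbb E\sum\Big(\tfrac12\|a^k\|_N^2+\langle\nu^k-c\nu^{k-1},a^k\rangle\Big)\le\theta\,\mathbb E\sum\|\nu^k\|_{\bar L^\dagger}^2+10D.$$

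Each bracket is at least $-\frac12\|\nu^k-c\nu^{k-1}\|_{N^{-1}}^2$. The $\nu^k$ are martingale differences, so the expected sum of these lower bounds is $-\frac{1+c^2}2\mathbb E\sum\|\nu^k\|_{N^{-1}}^2$. This proves (7). ∎

### C. Convergence and Convergence Rates

**Theorem 1.** *Under Assumptions 1–3, suppose that $N\succ0$ and*

$$\Gamma:=\max_e\Big\{\theta\sigma^2\ell_e+\tfrac{1+c^2}2(1-\rho)\,w_e\,b_e^{\mathrm T}N^{-1}b_e\Big\}<2c.\tag{11}$$

*(i) Almost surely, $\mathbf x^k$ converges to a consensual matrix whose rows solve (1). Moreover, $\sup_k\mathbb E\|\mathbf x^k\|^2<\infty$.*

*(ii) The expected optimality residuals*

$$\mathcal R_k=\mathbb E\|\mathbf x^k\|_{\bar L}^2+\mathbb E\big\|\mathbf y^k+\alpha\nabla\mathbf s(\mathbf x^k)+\alpha\tilde\nabla\mathbf r(\mathbf x^{k+1})\big\|^2$$

*are summable. Hence $\frac1k\sum_{t<k}\mathcal R_t=O(1/k)$ and $\min_{t\le k}\mathcal R_t=o(1/k)$.*

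*Proof:* Independence of the links gives

$$\mathbb E_k\|\nu^k\|_\Psi^2=\rho(1-\rho)\sum_ew_e^2\,(b_e^{\mathrm T}\Psi b_e)\,\|b_e^{\mathrm T}u^k\|^2\le\Gamma\|u^k\|_{\bar L}^2.$$

Lemma 2 then yields

$$\sum_{k\ge0}\mathbb E\|u^k\|_{\bar L}^2\le\frac{10D}{2c-\Gamma}.\tag{12}$$

We now adapt the contraction argument of [1]. Let $\hat z^k=z^k+\theta\bar Lu^k$ and $\Delta^k=u^{k+1}-u^k$. Then (6) becomes

$$\begin{gathered}(I-c\bar L)\Delta^k+(c-\theta)\bar Lu^{k+1}+\hat z^{k+1}+c\nu^k+h^k+g^{k+1}=0,\\ \hat z^{k+1}=\hat z^k+\theta\nu^k+\theta\bar Lu^{k+1}.\end{gathered}$$

Pair the first equation with $2u^{k+1}$. Use $c\ge\theta$, $\langle g^{k+1},u^{k+1}\rangle\ge0$, and

$$2\langle h^k,u^{k+1}\rangle\ge-\tfrac\beta2\|\Delta^k\|^2,\qquad 2\theta\langle\hat z^{k+1},u^{k+1}\rangle\ge\|\hat z^{k+1}\|^2_{\bar L^\dagger}-\|\hat z^k+\theta\nu^k\|^2_{\bar L^\dagger}.$$

For $V_k=\|u^k\|^2_{I-c\bar L}+\frac1\theta\|\hat z^k\|^2_{\bar L^\dagger}$, we obtain

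$$\mathbb E_kV_{k+1}+\mathbb E_k\|\Delta^k\|_N^2\le V_k+\theta\,\mathbb E_k\|\nu^k\|^2_{\bar L^\dagger}-2c\,\mathbb E_k\langle\nu^k,\Delta^k\rangle.$$

Young's inequality and $2c^2\le1+c^2$ give

$$\mathbb E_kV_{k+1}+\tfrac12\mathbb E_k\|\Delta^k\|_N^2\le V_k+2\Gamma\|u^k\|_{\bar L}^2.\tag{13}$$

By (12) and (13), $\mathbb EV_k$ is bounded and $\mathbb E\|\Delta^k\|^2$ is summable. The second residual in (ii) equals $\mathbb E\|\Delta^k+v^k\|^2$, and $\mathbb E_k\|v^k\|^2\le2\|u^k\|_{\bar L}^2$. This proves (ii) and the moment bound.

The Robbins–Siegmund theorem [17] states that a nonnegative adapted sequence converges almost surely if $\mathbb E_kV_{k+1}\le V_k+\varepsilon_k$, where the $\varepsilon_k\ge0$ are adapted and almost surely summable. It applies to (13). Here $V_k^{1/2}$ is the distance, in a fixed norm, from $(\mathbf x^k,\mathbf y^k+\theta\bar L\mathbf x^k)$ to the chosen KKT pair.

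Apply this to a countable dense set of KKT pairs. Almost surely, the sequence is bounded and its distance to every KKT pair converges. Also, almost surely $\Delta^k$, $v^k$, and $\bar L\mathbf x^k$ tend to zero. By (5) and the closedness of the graph of $\partial\mathbf r$, every cluster point is a KKT pair. The distance to such a cluster point converges, and its limit must be zero. ∎

## IV. Divergence Analysis

### A. A Lower Bound on Every Network

We first study the linear part of (5). Let $\tilde b_1,\dots,\tilde b_{m'}$ be vectors in an $n'$-dimensional Euclidean space $\mathcal H$. In the next lemma, $\bar L=\sum_e\tilde b_e\tilde b_e^{\mathrm T}$, $L_k=\sum_e(\xi^k_e/\rho)\tilde b_e\tilde b_e^{\mathrm T}$, and

$$A_k(u,y)=(u-L_ku-y,\ y+\theta L_ku),\qquad(u,y)\in\mathcal H^2.$$

**Lemma 3.** *Suppose that the eigenvalues $\lambda_1,\dots,\lambda_{n'}$ of $\bar L$ lie in $(0,1/c)$ and*

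$$\frac{\sigma^2}{m'}\sum_{i=1}^{n'}\Big(\theta+\frac{(1+c)^2\lambda_i}{4-(1+c)\lambda_i}\Big)>2c.\tag{14}$$

*Then there are $\gamma>1$, $\kappa>0$, an index $e$, and a quadratic form $P$ such that, for all $\zeta=(u,y)$,*

$$\mathbb EP(A_k\zeta)=\gamma P(\zeta),\qquad P(\zeta)\ge\kappa\,(\tilde b_e^{\mathrm T}u)^2.$$

*Condition (14) holds whenever $\rho\le R(n'/m')$.*

*Proof:* The last claim follows from (4), because $(1+c)\lambda_i<3$ makes each fraction in the sum positive.

Let $\bar A=\mathbb EA_k$. Along an eigenvector of $\bar L$ with eigenvalue $\lambda$, it acts as

$$(u,y)\mapsto((1-\lambda)u-y,\ y+\theta\lambda u).$$

Its characteristic polynomial is $X^2-(2-\lambda)X+1-c\lambda$. This is positive at $X=\pm1$ and has constant term in $(0,1)$, so both roots lie in the open unit disk. Direct expansion shows that the form $Q(u,y)=u^2+uy+\frac{2-c\lambda}{2\theta\lambda}y^2$ satisfies

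$$Q(\zeta)-Q(\bar A\zeta)=\tfrac{c\lambda}2\big(4-(1+c)\lambda\big)u^2.$$

Write $[\zeta]_1$ for the first component of $\zeta$, and define $H_ju=[\bar A^j(-u,\theta u)]_1$. The matrix $H_j$ is a polynomial in $\bar L$, so it is symmetric. Telescoping $Q$ from $(-1,\theta)$ gives

$$\lambda^2\sum_{j\ge0}H_j(\lambda)^2=\frac{2\theta+c(1+c)\lambda}{c\,(4-(1+c)\lambda)}=\frac1{2c}\Big(\theta+\frac{(1+c)^2\lambda}{4-(1+c)\lambda}\Big).\tag{15}$$

For $\gamma\ge1$, define the symmetric, entrywise nonnegative matrix

$$M(\gamma)_{ef}=\sigma^2\sum_{j\ge0}\gamma^{-j-1}(\tilde b_e^{\mathrm T}H_j\tilde b_f)^2.$$

By (14) and (15),

$$\mathbf 1^{\mathrm T}M(1)\mathbf 1=\sigma^2\sum_{j\ge0}\operatorname{trace}(\bar LH_j\bar LH_j)>m'.$$

Thus $\lambda_{\max}(M(1))>1$. The matrix $M(\gamma)$ is continuous in $\gamma$ and tends to zero as $\gamma\to\infty$. Hence $\lambda_{\max}(M(\gamma))=1$ for some $\gamma>1$. By the Perron–Frobenius theorem, $M(\gamma)\mu=\mu$ for some nonzero $\mu\ge0$. Set

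$$P(\zeta)=\sum_{j\ge0}\gamma^{-j-1}\sum_e\mu_e\big(\tilde b_e^{\mathrm T}[\bar A^j\zeta]_1\big)^2.$$

Then

$$P(\bar A\zeta)=\gamma P(\zeta)-\sum_e\mu_e(\tilde b_e^{\mathrm T}u)^2,\qquad \sigma^2P(-\tilde b_e,\theta\tilde b_e)=\mu_e.$$

On the other hand,

$$A_k\zeta=\bar A\zeta+\sum_e(\xi_e^k/\rho-1)(\tilde b_e^{\mathrm T}u)(-\tilde b_e,\theta\tilde b_e),$$

where the random coefficients are independent with mean zero and variance $\sigma^2$. Therefore $\mathbb EP(A_k\zeta)=\gamma P(\zeta)$. The term $j=0$ gives the lower bound on $P$, for any $e$ with $\mu_e>0$. ∎

Call a problem *$\Lambda$-Lipschitz* if all $s_i$ and $r_i$ are $\Lambda$-Lipschitz on $\mathbb R^p$. Zero objectives have $\Lambda=0$. Say that (3) *diverges in mean square* if

$$\limsup_{k\to\infty}\tfrac1k\log\mathbb E\|\mathbf x^k\|_L^2>0.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $p$.*

*(i) Suppose that $\rho\le R\big(\frac{n-1}m\big)$, or more generally that (14) holds with $m'=m$ for the $n-1$ nonzero eigenvalues of $\bar L$. Then there are a link $\{i,j\}$ and a constant $C$ with the following property. For every $\Lambda$-Lipschitz problem and every $\alpha>0$, iteration (3) diverges in mean square whenever $\|x^0_{(i)}-x^0_{(j)}\|>C\alpha\Lambda$.*

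*(ii) Let $\mathcal S$ be a nonempty proper set of agents, and let $m_{\mathcal S}$ count the links with at least one end in $\mathcal S$. If $\rho\le R(|\mathcal S|/m_{\mathcal S})$, then some problem satisfying Assumption 3 and some $\mathbf x^0$ give divergence in mean square for every $\alpha>0$.*

*Proof:* Part (i): Apply Lemma 3 with $\mathcal H=\mathbf 1^\perp$ and $\tilde b_e=\sqrt{\rho w_e}\,b_e$. Let $\{i,j\}$ be the link it supplies, and extend $P$ to matrices by summing over columns.

Let $\Pi=I-\frac1n\mathbf 1\mathbf 1^{\mathrm T}$ and $\zeta^k=(\Pi\mathbf x^k,\mathbf y^k)$. By (5),

$$\|\zeta^{k+1}-A_k\zeta^k\|\le2\sqrt n\,\alpha\Lambda.$$

For $\omega_k=(\mathbb EP(\zeta^k))^{1/2}$, Minkowski's inequality gives $\omega_{k+1}\ge\sqrt\gamma\,\omega_k-C_1\alpha\Lambda$, where $C_1$ depends only on $P$ and $n$. Hence $\omega_k$ grows exponentially if $\omega_0>C_1\alpha\Lambda/(\sqrt\gamma-1)$. The lower bound on $P$ ensures this when $C$ is large enough. Solving the first line of (5) for $\mathbf y^k$ and applying $\Pi$ gives

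$$\|\zeta^k\|\le C_2\big(\|\mathbf x^k\|_L+\|\mathbf x^{k+1}\|_L+\alpha\Lambda\big),\tag{16}$$

which transfers the growth to $\mathbf x^k$.

Part (ii): Take all $s_i=0$, and $r_i=0$ for $i\in\mathcal S$. Outside $\mathcal S$, let $r_i$ be the indicator function of $\{0\}$ and let $x^0_{(i)}=0$. These rows remain zero. The rows in $\mathcal S$ follow $\zeta^{k+1}=A_k\zeta^k$, with $\tilde b_e$ the restriction of $\sqrt{\rho w_e}\,b_e$ to $\mathcal S$.

Exactly $m_{\mathcal S}$ of these vectors are nonzero. By connectivity and Assumption 1, the corresponding principal submatrix of $\bar L$ has its eigenvalues in $(0,1/c)$. Apply Lemma 3 with $\mathcal H=\mathbb R^{\mathcal S}$, choose $\mathbf x^0$ with $P(\zeta^0)>0$, and conclude as before. ∎

**Remark 1 (Geometric median).** The first experiment of [1] takes $s_i=0$, lets $r_i$ be the distance to a data point, and starts each agent at its own point. If the points are distinct and $\rho\le R\big(\frac{n-1}m\big)$, part (i) gives divergence in mean square for every sufficiently small step size.

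### B. Almost Sure Divergence on Rings

Growth of second moments could in principle come from rare sample paths. We rule this out on long rings with small weights. The proof uses averaging, as for random oscillators [18], and a counting argument in the style of Zygmund [19].

**Lemma 4.** *Let $\zeta(t)\in\mathbb R^{2n}$ solve $\dot\zeta_j=\zeta_{j+1}-\zeta_{j-1}$, with indices modulo $2n$. The long-time average of $\sum_j\zeta_j(t)^4$ is at most $\frac3{2n}\|\zeta(0)\|^4$.*

*Proof:* Expand over the $2n$-th roots of unity:

$$\zeta_j(t)=(2n)^{-1/2}\sum_\omega\hat\zeta_\omega\,\omega^je^{t(\omega-1/\omega)}.$$

In $\zeta_j(t)^2$, group the ordered pairs $(\omega,\omega')$ by the values of $\omega\omega'$ and $(\omega+\omega')(1-1/(\omega\omega'))$. Different groups are orthogonal under summation in $j$ and averaging in $t$. The required average is therefore

$$\frac1{2n}\sum_{\text{groups}}\Big|\sum\hat\zeta_\omega\hat\zeta_{\omega'}\Big|^2.$$

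The pairs with $\omega\omega'=1$ form one group, which contributes at most $\|\zeta(0)\|^4$ to the outer sum. Any other group fixes both the sum and the product of $\omega,\omega'$, so it contains at most two pairs. Those groups together contribute at most $2\|\zeta(0)\|^4$. ∎

**Theorem 3.** *Under Assumptions 1 and 2, consider a ring of $n\ge8$ agents with all weights equal to $w$. Fix $p$, and let $\rho<R(1-7/n)$. For every sufficiently small $w$ there are $C,\kappa>0$ with the following property. For every $\Lambda$-Lipschitz problem, every $\alpha>0$, and every nonconsensual $\mathbf x^0$,*

$$\Pr\Big(\limsup_{k\to\infty}\tfrac1k\log\|\mathbf x^k\|_L>0\Big)\ge1-\Big(\frac{C\alpha\Lambda}{\|\mathbf x^0\|_L}\Big)^\kappa.$$

*In particular, divergence is almost sure for zero objectives.*

*Proof:* We follow the column of $\mathbf x^k$ whose initial $L$-seminorm is largest. Let $u$ be its projection onto $\mathbf 1^\perp$, and let $y$ be the corresponding column of $\mathbf y^k$.

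Define $B$ by $(B^{\mathrm T}u)_i=u_{i+1}-u_i$. Put $\epsilon^2=\theta\rho w$, and write $y=\epsilon Bq$ with $q\perp\mathbf 1$. With $\Xi=\operatorname{diag}(\xi_e^k/\rho-1)$, the recursion for zero objectives is

$$u^+=u-\epsilon Bq-\tfrac{\epsilon^2}\theta B(I+\Xi)B^{\mathrm T}u,\qquad q^+=q+\epsilon\Pi(I+\Xi)B^{\mathrm T}u.\tag{17}$$

Let $\zeta=(u,q)$ and $J\zeta=(-Bq,B^{\mathrm T}u)$. The map $J$ is skew-symmetric and injective on $\mathbf 1^\perp\times\mathbf 1^\perp$. Below, $O(\cdot)$ is uniform over unit initial states as $\epsilon\to0$.

*Step 1: one iteration.* For $\|\zeta\|=1$, the term of order $\epsilon$ in $\|\zeta^+\|^2$ is $2\epsilon\langle q,\Xi B^{\mathrm T}u\rangle$. Expanding the logarithm gives $\mathbb E\log\|\zeta^+\|^2=\epsilon^2\Phi(\zeta)+O(\epsilon^3)$, where

$$\Phi(\zeta)=\|Bq\|^2+\Big(1-\tfrac2\theta+\sigma^2\tfrac{n-1}n\Big)\|B^{\mathrm T}u\|^2-2\sigma^2\sum_iq_i^2(B^{\mathrm T}u)_i^2.$$

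*Step 2: averaging.* Along the flow $\dot\zeta=J\zeta$, the norm $\|J\zeta\|$ is constant and

$$\tfrac{d}{dt}\langle u,Bq\rangle=\|B^{\mathrm T}u\|^2-\|Bq\|^2.$$

Both squares therefore have long-time average $\frac12\|J\zeta\|^2$.

In the coordinates $\zeta_{2i}=u_i$ and $\zeta_{2i+1}=q_i$, both $\zeta$ and $\dot\zeta$ solve the equation of Lemma 4. The last sum in $\Phi$ is at most $\sum_j\zeta_j^2\dot\zeta_j^2$. By Cauchy–Schwarz, its average is at most $\frac3{2n}\|J\zeta\|^2$. The average of $\Phi$ is thus at least

$$\tfrac12\|J\zeta\|^2\Big(\sigma^2\big(1-\tfrac7n\big)-\tfrac{2c}\theta\Big),$$

which is bounded below by a positive constant on the unit sphere.

The function $\Phi(e^{tJ}\zeta)$ is a trigonometric polynomial with fixed frequencies and bounded coefficients, so its averages converge uniformly. Fix $T$ such that $\int_0^T\Phi(e^{tJ}\zeta)\,dt\ge2$ for all unit $\zeta$.

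*Step 3: one block.* Let $K=\lfloor T/\epsilon\rfloor$ and $\|\zeta^0\|=1$. Each step of (17) changes the norm by a factor $1+O(\epsilon)$. So for $k\le K$, the norm $\|\zeta^k\|$ stays between two positive constants.

Each step also equals $e^{\epsilon J}\zeta^k$, plus a martingale difference of size $O(\epsilon)$, plus $O(\epsilon^2)$. As $e^{\epsilon J}$ is orthogonal, $\mathbb E\|\zeta^k-e^{k\epsilon J}\zeta^0\|=O(\sqrt\epsilon)$ for $k\le K$. Summing Step 1 now gives, for small $\epsilon$,

$$\mathbb E\log\|\zeta^K\|^2=\epsilon\int_0^T\Phi(e^{tJ}\zeta^0)\,dt+O(\epsilon^{3/2})\ge\epsilon.$$

*Step 4: all blocks.* Fix such an $\epsilon$ and return to a $\Lambda$-Lipschitz problem. Over one block, the state differs from that of (17) by at most a constant times $\alpha\Lambda$. Hence there is $C_1$ such that, whenever $\|\zeta^{jK}\|>C_1\alpha\Lambda$, the increment

$$X_j=\log\|\zeta^{(j+1)K}\|-\log\|\zeta^{jK}\|$$

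is uniformly bounded and has conditional mean at least $\epsilon/4$. For a small $\kappa>0$, the conditional mean of $e^{-\kappa X_j}$ is then at most some constant $\vartheta<1$.

Stop the process $\vartheta^{-j}\|\zeta^{jK}\|^{-\kappa}$ at the first $j$ with $\|\zeta^{jK}\|\le C_1\alpha\Lambda$. The stopped process is a nonnegative supermartingale. By the maximal inequality, stopping has probability at most $(C_1\alpha\Lambda/\|\zeta^0\|)^\kappa$. Off that event, the process is almost surely bounded, so $\|\zeta^{jK}\|$ grows exponentially. Inequality (16) and equivalence of norms complete the proof. ∎

On the same ring, $\ell_e=1-1/n$. For $\alpha L_{\mathbf s}<2$ and small $w$, Theorem 1 gives almost sure convergence when $\rho>R(1-1/n)$. For $\theta=1/2$, this bound and that of Theorem 3 both tend to $1/3$ as $n\to\infty$.

## V. Thresholds and Examples

### A. Exact Thresholds

Fix $\theta$. Say that the network *tolerates* $\rho$ if there are weights satisfying Assumption 1 and a number $\bar\beta>0$ with the following property: conclusion (i) of Theorem 1 holds for every problem satisfying Assumption 3, every $\mathbf x^0$, and every $\alpha\le\bar\beta/L_{\mathbf s}$.

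Let $\mathcal T\subset\mathbb R^m$ be the convex hull of the indicator vectors of the spanning trees. Put

$$t_-=\max\Big\{\frac{n-1}m,\ \max_{\mathcal S}\frac{|\mathcal S|}{m_{\mathcal S}}\Big\},\qquad t_+=\min_{\chi\in\mathcal T}\max_e\chi_e\le1,$$

with $\mathcal S$ as in Theorem 2. The network is *uniformly dense* if every set of $j\ge1$ agents contains at most $\frac m{n-1}(j-1)$ links.

**Theorem 4.** *Under Assumption 2, a connected network tolerates every $\rho>R(t_+)$, with any prescribed $\bar\beta\in(0,2)$ and with the rates of Theorem 1. It tolerates no $\rho\le R(t_-)$. In particular:*

*(i) A uniformly dense network tolerates $\rho$ if and only if $\rho>R\big(\frac{n-1}m\big)$.*

*(ii) A network with an agent of degree one tolerates $\rho$ if and only if $\rho>\theta/(2-\theta)$.*

*Proof:* The negative statement follows from Theorem 2, with zero objectives in its part (i).

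For the positive statement, we use maximum-entropy weights, as in [20]. Let $\chi\in\mathcal T$ attain $t_+$, and consider

$$G(\omega)=\log\sum_{\text{spanning trees }\mathsf T}\exp\Big(\sum_{e\in\mathsf T}\omega_e\Big)-\sum_e\chi_e\omega_e,\qquad\omega\in\mathbb R^m.$$

Since $\chi$ is an average of trees, $G\ge0$. A differentiable function that is bounded below has points with arbitrarily small gradient.

Kirchhoff's formula [21, Ch. 4] states that $\ell_e$ is the probability that $e$ lies in a spanning tree drawn with probability proportional to the product of its weights. Thus $\partial G/\partial\omega_e=\ell_e-\chi_e$ for the weights $w_e=\exp(\omega_e)$. If $\rho>R(t_+)$, then by (4) some weights satisfy $\theta\sigma^2\max_e\ell_e<2c$.

Scale these weights by a small common factor. The $\ell_e$ are unchanged, Assumption 1 holds, and $N\succeq\frac12(1-\bar\beta/2)I$ for all $\beta\le\bar\beta$. The second term in (11) tends to zero with the factor, so Theorem 1 applies.

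By Edmonds' theorem [22], $\mathcal T$ consists of the vectors $\chi\ge0$ that sum to $n-1$ and have sum at most $j-1$ on the links inside any set of $j\ge1$ agents. For a uniformly dense network, it therefore contains the constant vector with entries $(n-1)/m$. This gives (i). For (ii), let $\mathcal S$ consist of the agent of degree one. Then $t_-\ge1\ge t_+$, and $R(1)=\theta/(2-\theta)$. ∎

Trees are uniformly dense. So is every $d$-regular, $d$-edge-connected network, since a proper set of $j$ agents then contains at most $d(j-1)/2$ links. This covers rings, tori, hypercubes, and complete graphs. For the standard choice $\theta=1/2$, the thresholds are as follows.

| Network | Tolerates $\rho$ exactly when |
|---|---|
| Tree, or any network with an agent of degree one | $\rho>1/3$ |
| Ring | $\rho>(n-1)/(3n-1)$ |
| $d$-regular and $d$-edge-connected | $\rho>(n-1)/((d+1)n-1)$ |
| Complete graph | $\rho>1/(n+1)$ |

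**Remark 2 (The second mixing matrix).** Although the step size and the weights cannot overcome the threshold, $\tilde W$ can lower it. Every network tolerates a given $\rho$ if $\theta<2\rho/(1+\rho)$, and on trees this condition is necessary. Since $R(t)$ increases with $\theta$, the standard choice has the highest thresholds in Theorem 4.

### B. Weights That Are Not Small

**Corollary 1.** *Under Assumptions 1–3, let $\theta=1/2$, $W\succeq0$, and $\ell=\max_e\ell_e$. The conclusions of Theorem 1 hold in either of the following cases:*

*(i) $\rho\ge1/2$ and $\alpha L_{\mathbf s}<1/4$;*

*(ii) $\rho>2\ell/(4-3\ell)$ and $\alpha L_{\mathbf s}\le1$.*

*Proof:* Since $L\preceq I$, we have $N\succ0$, and $N^{-1}\preceq\frac2{2-\rho-\beta}L^\dagger$ on $\mathbf 1^\perp$. Hence

$$\Gamma\le\ell\Big(\frac{1-\rho}{2\rho}+\frac54\cdot\frac{1-\rho}{2-\rho-\beta}\Big).$$

In case (i), the first term in the bracket is at most $1/2$ and the second is below $1/2$. In case (ii), the bracket is at most $\frac1{2\rho}+\frac34<\frac1\ell$. In both cases $\Gamma<1=2c$. ∎

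The constant $1/2$ in (i) cannot be lowered below $4/9$. Indeed, for two agents with $w=1/2$, condition (14) reads $\rho<4/9$.

On the complete graph with the usual weights $1/n$, we have $\ell=2/n$. With $\alpha L_{\mathbf s}\le1$, part (ii) gives convergence for $\rho>1/(n-3/2)$, while Theorem 2 gives mean-square divergence examples for $\rho\le1/(n+1)$. For large $n$, the transition thus occurs when an agent hears from one neighbor per round on average.

## VI. Conclusion

The static-network assumption of [1] can be relaxed to independent link failures, but for a fixed $\theta$ only down to a positive threshold. We determined that threshold, for convergence with bounded second moments, on uniformly dense networks and on networks with an agent of degree one.

Three gaps remain. On other networks, we have only the bounds $R(t_-)$ and $R(t_+)$. For prescribed weights, conditions (11) and (14) do not meet. Finally, we proved almost sure divergence only on rings with small weights, and on other networks the almost sure threshold may be lower than the mean-square one.

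## References

[1] W. Shi, Q. Ling, G. Wu, and W. Yin, "A Proximal Gradient Algorithm for Decentralized Composite Optimization," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[2] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An Exact First-Order Algorithm for Decentralized Consensus Optimization," *SIAM J. Optim.*, vol. 25, 2015.

[3] Y. Pu, M. K. Tam, and L. Timms, "A Fast Proximal-Gradient Algorithm for Decentralised Optimisation," arXiv:2611.13521, 2026.

[4] A. Nedić, A. Olshevsky, and W. Shi, "Achieving Geometric Convergence for Distributed Optimization over Time-Varying Graphs," *SIAM J. Optim.*, vol. 27, 2017.

[5] J. Xu, S. Zhu, Y. C. Soh, and L. Xie, "Convergence of Asynchronous Distributed Gradient Methods over Stochastic Networks," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[6] M. Hong and T.-H. Chang, "Stochastic Proximal Gradient Consensus over Random Networks," *IEEE Trans. Signal Process.*, vol. 65, 2017.

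[7] T. Wu, K. Yuan, Q. Ling, W. Yin, and A. H. Sayed, "Decentralized Consensus Optimization with Asynchrony and Delays," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 4, 2018.

[8] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local Gradient Steps Provably Lead to Communication Acceleration! Finally!," in *Proc. ICML*, 2022.

[9] C.-Y. Yau, H. Liu, and H.-T. Wai, "A Stochastic Approximation Approach for Efficient Decentralized Optimization on Random Networks," arXiv preprint, 2024.

[10] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and Design of First-Order Distributed Optimization Algorithms over Time-Varying Graphs," *IEEE Trans. Control Netw. Syst.*, vol. 7, 2020.

[11] S. Colla and J. M. Hendrickx, "Automated Performance Estimation for Decentralized Optimization via Network Size Independent Problems," arXiv:2210.00695, 2022.

[12] N. Elia, "Remote Stabilization over Fading Channels," *Systems Control Lett.*, vol. 54, 2005.

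[13] J. Wang and N. Elia, "Distributed Averaging under Constraints on Information Exchange: Emergence of Lévy Flights," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[14] D. Zelazo and M. Bürger, "On the Robustness of Uncertain Consensus Networks," *IEEE Trans. Control Netw. Syst.*, vol. 4, 2017.

[15] G. Zames and P. L. Falb, "Stability Conditions for Systems with Monotone and Slope-Restricted Nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[16] L. Lessard, B. Recht, and A. Packard, "Analysis and Design of Optimization Algorithms via Integral Quadratic Constraints," *SIAM J. Optim.*, vol. 26, 2016.

[17] H. Robbins and D. Siegmund, "A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications," in *Optimizing Methods in Statistics*, Academic Press, 1971.

[18] L. Arnold, G. Papanicolaou, and V. Wihstutz, "Asymptotic Analysis of the Lyapunov Exponent and Rotation Number of the Random Oscillator and Applications," *SIAM J. Appl. Math.*, vol. 46, 1986.

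[19] A. Zygmund, "On Fourier Coefficients and Transforms of Functions of Two Variables," *Studia Math.*, vol. 50, 1974.

[20] A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan, and A. Saberi, "An $O(\log n/\log\log n)$-Approximation Algorithm for the Asymmetric Traveling Salesman Problem," *Oper. Res.*, vol. 65, 2017.

[21] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[22] J. Edmonds, "Matroids and the Greedy Algorithm," *Math. Program.*, vol. 1, 1971.
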